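# Canonical Time Points for Arc-Based Dynamic Discretization Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dynamic discretization discovery solves the continuous-time service network design problem by inserting time points into a relaxation. We ask which time points are worth inserting at all. For the arc-based relaxation of Helber (2026), we identify *canonical time points* that depend only on the routing options, transit times, and time windows. Every discretization can be moved onto them without adding a timed transport arc or weakening the bound, whatever the costs. Together they form an *exact* discretization: every relaxation solution is implementable, however many copies of each commodity are shipped. No exact discretization has fewer time points on any arc. If no commodity has time to traverse a cycle, exactness is equivalent to a tight bound for all choices of copies, quantities, capacities, and costs. There can be as many canonical points as time steps, but they are computable in time polynomial in their number and the instance size. For node-based discretizations, finding a smallest exact one is NP-hard.

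**Keywords:** service network design, dynamic discretization discovery, arc-based discretization, dominance

## 1 Introduction

A consolidation carrier saves money when shipments share a vehicle, which requires them to leave the same terminal at the same time. The continuous-time service network design problem asks for the cheapest routes and dispatch times that deliver all shipments on time. Dynamic discretization discovery (Boland et al. 2017) solves it through a sequence of relaxations that distinguish only a few points in time. Whenever a relaxation solution cannot be carried out, time points are added to exclude it.

Helber (2026) gives every arc its own time points. He also determines the smallest node discretization that takes full advantage of *given* arc discretizations. The arc time points themselves are mostly read off the conflicts that the algorithm happens to meet. Their value seems to depend on the costs and on each other, since a delay is only passed along a path if the time points on consecutive arcs fit together.

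We ask whether some time points are nevertheless always better than others. Is there a fixed set onto which every discretization can be moved, one point at a time, without loss? We show that there is and determine how large it must be. Our contributions are the following:

- We define canonical time points and a map that *snaps* any time point to one of them or discards it. Snapping never adds a timed transport arc and never weakens the bound (Theorem 1). On a family with three commodities, it reduces the iterations that Helber's basic algorithm needs to close the gap from more than $2^n$ to at most $3n+3$ (Proposition 1).
- The canonical points form a smallest exact discretization on all arcs simultaneously (Theorem 2). If no commodity has time to traverse a cycle, they also form a smallest discretization that is tight for all commodity multiplicities, quantities, capacities, and costs (Theorem 3). The node-based counterpart is NP-hard (Theorem 5).
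- We compute the canonical points in time nearly linear in their number, up to a factor for the routing options at an arc (Theorem 4). The construction also applies to just those conflicts that can be recombined from observed ones. This gives a refinement scheme with polynomially many iterations (Corollary 2).

Section 2 discusses earlier work and Section 3 introduces the problem and its relaxation. Section 4 contains the main results. Section 5 compares them with existing approaches and bounds the number of canonical points on trees. Section 6 concludes.

## 2 Related Work

Boland et al. (2017) and Marshall et al. (2021) discretize time at nodes. Van Dyk and Koenemann (2024) let groups of outgoing arcs have separate discretizations, and Helber (2026) does so for single arcs. Shu et al. (2025) characterize nonimplementable solutions by *too-long paths*. They also choose initial *significant time points* by solving a hitting set problem for conflicts that involve one arc. Helber proposes a heuristic that anticipates longer conflicts and asks for a systematic method.

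The closest work concerns optimal refinement. Wüllner and Helber (2026) show that it is NP-hard to find a smallest discretization that fixes a given set of too-long paths. Helber, Bachtler, and Wüllner (2026) develop exact methods for this task. We show that the minimization has an explicit solution once the set of conflicts is closed under recombination. Our dominance theorem does not require knowing any conflicts in advance.

Several ingredients have predecessors. Our formula for the canonical points has the same form as the node discretization in Helber's Theorem 1. There it is applied at one node to times derived from fixed arc intervals, whereas we apply it to times propagated across all commodities. Combining forward and backward reachable values also underlies the reduced raster points used in cutting problems (Terno et al. 1987) and the graph compression of Brandão and Pedroso (2016). Our lower bound joins prefixes to suffixes as in the Myhill–Nerode theorem (Nerode 1958). Our algorithm adapts the interval memoization that Behle (2008) and Abío et al. (2012) use to build decision diagrams for linear constraints. These techniques compress an exact model. Theorem 1 shows that, in the arc-based relaxation, the compression also applies without loss to every inexact discretization.

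## 3 Problem Description

All times are integers and all intervals are sets of integers. We study the service network design problem with restricted routes (SND-RR). Each arc $a$ of a flat-network $(\mathcal V,\mathcal A)$ has a transit time $\tau_a\ge1$, a vehicle capacity $u_a>0$, and a fixed cost $f_a\ge0$. Each commodity $k\in\mathcal K$ has a quantity $q^k>0$, a subnetwork $\mathcal G^k=(\mathcal V^k,\mathcal A^k)$, an origin $o^k$, a destination $d^k\ne o^k$, a release time $r^k$, a deadline $\ell^k$, and flow costs $c^k_a\ge0$.

A solution gives each commodity an $o^k$-$d^k$-walk in $\mathcal G^k$ and dispatch times that respect its release time, the transit times, and its deadline. Allowing walks does not change the optimal value, since waiting can replace a cycle. Commodities that leave on arc $a$ at the same time form a *dispatch*, which costs $f_a\lceil Q/u_a\rceil$ if their total quantity is $Q$. We minimize the sum of dispatch and flow costs.

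Let $\tau^k_{uv}$ be the shortest transit time from $u$ to $v$ in $\mathcal G^k$. Commodity $k$ can only leave on $a=(u,v)\in\mathcal A^k$ between
$$\alpha_{ka}=r^k+\tau^k_{o^ku}\qquad\text{and}\qquad\beta_{ka}=\ell^k-\tau^k_{vd^k}-\tau_a .$$
We assume that the instance is feasible. After deleting unusable arcs, $\alpha_{ka}\le\beta_{ka}$ always holds and every arc belongs to some $\mathcal A^k$.

**Definition 1** (Legs and turns). *A leg is a pair $(k,a)$ with $a\in\mathcal A^k$. Its window is $[\alpha_{ka},\beta_{ka}]$. A turn is a triple $(k,a,b)$ with $a,b\in\mathcal A^k$ such that $b$ starts where $a$ ends and $\alpha_{ka}+\tau_a\le\beta_{kb}$. Its window is $[\alpha_{ka},\beta_{kb}-\tau_a]$.*

If $t$ lies in the window of a turn $(k,a,b)$, the triangle inequality shows that $t$ lies in the window of $(k,a)$ and $t+\tau_a$ in that of $(k,b)$.

A *variant* of the instance is obtained by replacing each commodity with any number of copies, possibly none, and then choosing quantities, capacities, and costs freely. Copies keep the subnetwork, origin, destination, release time, and deadline of the original.

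### 3.1 Running Example

Consider two consecutive arcs $a$ and $b$ with unit transit times. Commodity $k_1$ uses both, with windows $[1,10]$ and $[2,11]$. Commodities $k_2$ and $k_3$ use only $a$, with windows $[5,10]$ and $[8,10]$. Commodity $k_4$ uses only $b$, with window $[2,3]$. Any two commodities on an arc can be consolidated. However, if $k_1$ waits for $k_2$ or $k_3$, it misses $k_4$.

### 3.2 The Arc-Based Relaxation

A *discretization* $\mathcal T$ consists of a finite set $\mathcal T_a$ of time points for each arc. The intervals of $\mathcal T_a$ are the sets $[h,h')$ for consecutive elements $h<h'$ of $\mathcal T_a\cup\{\pm\infty\}$.

An interval is *feasible* for a leg if it meets the leg's window. Feasible intervals $I$ for $(k,a)$ and $J$ for $(k,b)$ are *consistent* for the turn $(k,a,b)$ if there are $t\in I$ and $t'\in J$ in the respective leg windows with $t+\tau_a\le t'$. For $I=[h,h')$ and $J=[j,j')$, feasibility of $I$ and consistency read
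$$h\le\beta_{ka}\quad\text{and}\quad h'>\alpha_{ka},\tag{1}$$
$$\max\{h,\alpha_{ka}\}+\tau_a\le\beta_{kb}\quad\text{and}\quad\max\{h,\alpha_{ka}\}+\tau_a<j'.\tag{2}$$

In the relaxation R-SND-RR($\mathcal T$), each commodity selects a walk and a feasible interval for each of its arcs, such that consecutive intervals are consistent. Commodities with the same arc and interval form a dispatch, and costs are computed as before. By Proposition 3 of Helber (2026), this is his relaxation with strict node discretizations. Its integer program has one timed transport arc for each leg and feasible interval. One may additionally require walks to have length at most $\ell^k-r^k$. All our results hold with or without this requirement.

Replacing times or intervals by intervals that contain them preserves feasibility and does not increase the cost. The relaxation therefore gives a lower bound, which cannot decrease when time points are added. We call $\mathcal T$ *tight* if the bound equals the optimal value. A relaxation solution is *implementable* if each of its dispatches can be given one time so that a solution of SND-RR results.

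### 3.3 Chains and Conflicts

We need a version of too-long paths that does not refer to a particular solution.

**Definition 2** (Chain). *A chain is a sequence $(k_0,a_1,k_1,\dots,a_m,k_m)$ with $m\ge1$ in which $(k_0,a_1)$ and $(k_m,a_m)$ are legs and $(k_i,a_i,a_{i+1})$ is a turn for $0<i<m$. These legs and turns are its pieces.*

- *A realization consists of times $t_i$ in the windows of $(k_{i-1},a_i)$ and $(k_i,a_i)$ with $t_i+\tau_{a_i}\le t_{i+1}$ for $i<m$. A chain without a realization is a conflict.*
- *The chain is representable in $\mathcal T$ if there are intervals $I_i$ of $\mathcal T_{a_i}$, feasible for $(k_{i-1},a_i)$ and $(k_i,a_i)$, that are consistent for each of its turns.*

A chain expresses that $k_{i-1}$ and $k_i$ travel together on $a_i$. Commodities and arcs may repeat. We call $\mathcal T$ *exact* if no conflict is representable in it.

For position $i$ of a chain, let $p_i$ be a walk of $k_i$ that consists of a shortest path from its origin, the one or two arcs of its piece, and a shortest path to its destination. Any times for the piece that lie in the leg windows and respect the transit time extend to feasible dispatch times for $p_i$.

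**Lemma 1.** *Every nonimplementable solution of R-SND-RR($\mathcal T$) yields a conflict that is representable in $\mathcal T$. Moreover, $\mathcal T$ is exact if and only if, in every variant, all solutions of R-SND-RR($\mathcal T$) are implementable.*

*Proof.* The first claim follows the argument of Shu et al. (2025). For a dispatch $c$ on arc $a$, let $\alpha(c)$ be the largest $\alpha_{ka}$ and $\beta(c)$ the smallest $\beta_{ka}$ among its commodities. Connect $c$ to $c'$ by an arc of length $\tau_a$ if some commodity uses $c'$ directly after $c$.

Suppose that $\alpha(c)+\rho\le\beta(c')$ for every walk of length $\rho\ge0$ from any $c$ to any $c'$. Giving each $c'$ the largest such value $\alpha(c)+\rho$ then implements the solution. A nonimplementable solution thus has a walk that violates the inequality. Take a commodity attaining $\alpha(c)$, the commodities inducing the arcs of the walk, and a commodity attaining $\beta(c')$. They form a conflict, which the intervals of the dispatches represent.

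This argument applies to every variant, because replacing copies by their originals preserves a representable conflict. Conversely, given a representable conflict, take one copy of $k_i$ for each position $i$. Send it along $p_i$ at times that witness the feasibility and consistency of the intervals of its piece. Replacing times by intervals gives a relaxation solution in which copies $i-1$ and $i$ share a dispatch on $a_i$. Implementing it would realize the conflict. □

## 4 Canonical Time Points

### 4.1 Idea: Propagating Release Times and Deadlines

A release time can delay a dispatch far downstream, because each commodity passes the delay on to those it travels with. Deadlines propagate upstream in the same way. A time point is useful when it separates a propagated deadline from a later propagated release time.

To allow for partial information, we work with a *catalog* $\Gamma$. This is a set of legs and turns that contains both legs of each of its turns. The *full* catalog contains all legs and turns.

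**Definition 3** (Canonical time points). *Let $(E_a)_{a\in\mathcal A}$ and $(L_a)_{a\in\mathcal A}$ be the smallest sets such that*

1. *$\alpha_{ka}\in E_a$ and $\beta_{ka}\in L_a$ for each leg $(k,a)\in\Gamma$, and*
2. *for each turn $(k,a,b)\in\Gamma$ and each $t$ in its window, $t\in E_a$ implies $t+\tau_a\in E_b$, and $t+\tau_a\in L_b$ implies $t\in L_a$.*

*The canonical time points of arc $a$ are*
$$\mathcal T^*_a(\Gamma)=\bigl\{\min\{e\in E_a\mid e>s\}\;\big|\;s\in L_a\bigr\},$$
*where empty minima are omitted.*

We write $\mathcal T^*$ when the catalog is clear. The points of $L_a$ cut the integers into intervals $(\lambda,\mu]$. We call those that meet $E_a$ the *cells* of $a$. The *first* and *last point* of a cell are its smallest and largest element of $E_a$.

Every point of $E_a\cup L_a$ lies in the window of a leg in $\Gamma$. If $\Gamma$ has a leg on $a$, we therefore have $\min E_a\le\min L_a$ and $\max E_a\le\max L_a$. The arc then has $|\mathcal T^*_a|+1$ cells, whose first points are $\min E_a$ and the canonical points. For a canonical point $g$ in the cell $(\lambda,\mu]$, we call $(\lambda,g]$ its *gap*. The gaps of an arc are pairwise disjoint.

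In the running example, the full catalog gives $E_a=\{1,5,8\}$, $L_a=\{2,10\}$, $E_b=\{2,6,9\}$, and $L_b=\{3,11\}$. Hence $\mathcal T^*_a=\{5\}$ and $\mathcal T^*_b=\{6\}$, with gaps $(2,5]$ and $(3,6]$.

### 4.2 Snapping a Discretization

We first round a time point up to $E_a$ and then down to $\mathcal T^*_a$.

**Definition 4** (Snapping). *For an integer $h$, let $h^\uparrow=\min\{e\in E_a\mid e\ge h\}$ and*
$$\varphi_a(h)=\max\{g\in\mathcal T^*_a\cup\{-\infty\}\mid g\le h^\uparrow\}.$$
*Set $\varphi_a(h)=\infty$ if $h^\uparrow$ does not exist, and $\varphi_a(\pm\infty)=\pm\infty$. The snapped discretization $\varphi(\mathcal T)$ contains on each arc $a$ the finite values $\varphi_a(h)$ with $h\in\mathcal T_a$.*

The map $\varphi_a$ is nondecreasing and fixes every canonical point. It can move a point in either direction, and the distance differs between arcs. Part (c) of the next lemma shows that points on consecutive arcs still fit together afterwards.

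**Lemma 2.** *Let $h\in\mathbb Z\cup\{\pm\infty\}$.*

*(a) If $e\in E_a$ and $h\le e$, then $\varphi_a(h)\le e$.*

*(b) If $s\in L_a$ and $h>s$, then $\varphi_a(h)>s$.*

*(c) Let $(k,a,b)\in\Gamma$, $x=\max\{\varphi_a(h),\alpha_{ka}\}$, and $y=\max\{h,\alpha_{ka}\}$. If $x+\tau_a\le\beta_{kb}$, then $y+\tau_a\le\beta_{kb}$ and $\varphi_b(y+\tau_a)\le x+\tau_a$.*

*Proof.* Parts (a) and (b) are immediate for infinite $h$. For finite $h$, part (a) follows from $\varphi_a(h)\le h^\uparrow\le e$. In (b), either $\varphi_a(h)=\infty$, or the canonical point $\min\{e\in E_a\mid e>s\}$ lies in $(s,h^\uparrow]$.

For (c), first let $h\le\alpha_{ka}$. Then $x=y=\alpha_{ka}$ by (a). Since $\alpha_{ka}+\tau_a\in E_b$, applying (a) on arc $b$ proves the claim.

Now let $h>\alpha_{ka}$, so that $y=h$. As $x$ is finite, $z=h^\uparrow$ exists, and $\varphi_a(z)=\varphi_a(h)\le x$. The point $\beta_{kb}-\tau_a$ belongs to $L_a$ and is at least $x$. Hence (b) gives $z\le\beta_{kb}-\tau_a$, which proves the first inequality.

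Both $x$ and $z$ lie in $E_a$ and in the window of the turn. Thus $x+\tau_a$ and $z+\tau_a$ lie in $E_b$. By (a), $g=\varphi_b(y+\tau_a)$ is at most $z+\tau_a$. Suppose that $g>x+\tau_a$. Then $g$ is canonical, so $g=\min\{e\in E_b\mid e>s\}$ for some $s\in L_b$. Since $x+\tau_a\in E_b$ is smaller than $g$,
$$x+\tau_a\le s<g\le z+\tau_a .$$
So $s-\tau_a$ lies in the window of the turn and therefore in $L_a$. Now (b) gives $\varphi_a(z)>s-\tau_a\ge x$, a contradiction. □

**Theorem 1** (Dominance). *Let $\Gamma$ be a catalog, $\mathcal T$ a discretization, and $\mathcal T'=\varphi(\mathcal T)$. On each arc there is an injective map $\psi$ from the intervals of $\mathcal T'$ to those of $\mathcal T$, such that these maps preserve feasibility for all legs in $\Gamma$ and consistency for all turns in $\Gamma$.*

*For the full catalog, the following therefore hold in every variant:*

1. *No leg has more feasible intervals in $\mathcal T'$ than in $\mathcal T$.*
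2. *Every solution of R-SND-RR($\mathcal T'$) yields a solution of R-SND-RR($\mathcal T$) with the same walks, consolidations, and cost. In particular, the bound of $\mathcal T'$ is at least that of $\mathcal T$.*

*Proof.* Let $[g,g')$ be an interval of $\mathcal T'_a$. Let $h$ be the largest element of $\mathcal T_a\cup\{-\infty\}$ with $\varphi_a(h)\le g$, and let $h'$ be its successor in $\mathcal T_a\cup\{\infty\}$. Set $\psi([g,g'))=[h,h')$. The map $\varphi_a$ is a nondecreasing surjection from $\mathcal T_a\cup\{\pm\infty\}$ to $\mathcal T'_a\cup\{\pm\infty\}$. Hence $\varphi_a(h)=g$ and $\varphi_a(h')=g'$, and $\psi$ is injective.

Suppose that $[g,g')$ is feasible for $(k,a)\in\Gamma$, so that $g\le\beta_{ka}$ and $g'>\alpha_{ka}$. Lemma 2(b) gives $h\le\beta_{ka}$ and Lemma 2(a) gives $h'>\alpha_{ka}$. The image thus satisfies (1).

Suppose further that $[g,g')$ and $J$ are consistent for $(k,a,b)\in\Gamma$. Let $j'$ be the right endpoint of $\psi(J)$, so that $\varphi_b(j')$ is the right endpoint of $J$. With $x$ and $y$ as in Lemma 2(c), condition (2) says that $x+\tau_a\le\beta_{kb}$ and $x+\tau_a<\varphi_b(j')$. The lemma gives $y+\tau_a\le\beta_{kb}$ and $\varphi_b(y+\tau_a)<\varphi_b(j')$. By monotonicity, $y+\tau_a<j'$. The images thus satisfy (2). The two consequences follow because $\psi$ is injective. □

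In the running example, refinement at the earliest dispatch times answers the conflict $(k_3,a,k_1,b,k_4)$ with the points 8 on $a$ and 9 on $b$. The conflict $(k_2,a,k_1,b,k_4)$ remains representable. Snapping moves the two points to 5 and 6, which excludes both conflicts.

For fixed costs and any target bound, Theorem 1 shows that a smallest discretization reaching the bound can be found among the canonical points of the full catalog. Similarly, a smallest discretization excluding given conflicts can be found among the canonical points of any catalog containing their pieces.

### 4.3 The Smallest Exact Discretization

We now show that the number of canonical points cannot be reduced. Call $\mathcal T$ *$\Gamma$-exact* if no conflict with all pieces in $\Gamma$ is representable in it.

**Lemma 3.** *For $e\in E_a$ and $s\in L_a$, there is a chain with pieces in $\Gamma$ and a position $j$ with $a_j=a$ such that every realization satisfies $e\le t_j\le s$. The chain is representable in every discretization in which $e$ and $s$ lie in the same interval of $a$.*

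*Proof.* The derivation of $e$ in Definition 3 consists of a leg $(k_0,a_1)$ and turns $(k_i,a_i,a_{i+1})$ for $0<i<j$. Its times are $e_1=\alpha_{k_0a_1}$ and $e_{i+1}=e_i+\tau_{a_i}$, ending with $a_j=a$ and $e_j=e$. The derivation of $s$ consists of turns $(k_i,a_i,a_{i+1})$ for $j\le i<m$ and a leg $(k_m,a_m)$. Its times are $s_j=s$ and $s_{i+1}=s_i+\tau_{a_i}$, ending with $s_m=\beta_{k_ma_m}$.

Together these pieces form a chain. By induction, every realization has $t_i\ge e_i$ for $i\le j$ and $t_i\le s_i$ for $i\ge j$.

If $e$ and $s$ share an interval, choose $I_i\ni e_i$ for $i\le j$ and $I_i\ni s_i$ for $i\ge j$. Every step of a derivation uses a time in the window of its turn. So the times $e_i$ witness feasibility and consistency for $k_0,\dots,k_{j-1}$, and the times $s_i$ do so for $k_j,\dots,k_m$. □

**Theorem 2** (Minimality). *For every catalog $\Gamma$, the discretization $\mathcal T^*(\Gamma)$ is $\Gamma$-exact. Every $\Gamma$-exact discretization has a point in each gap. It therefore has at least as many points as $\mathcal T^*(\Gamma)$ on every arc, and at least as many feasible intervals for every leg in $\Gamma$.*

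*Proof.* Let $\mathcal F$ contain all integers from $\min_k r^k$ to $\max_k\ell^k$ on every arc. Its feasible intervals are singletons, so a chain that is representable in $\mathcal F$ has a realization. We have $\varphi(\mathcal F)=\mathcal T^*$. By Theorem 1, a chain with pieces in $\Gamma$ that is representable in $\mathcal T^*$ is also representable in $\mathcal F$. This proves exactness.

If $\mathcal T_a$ misses a gap $(\lambda,g]$, then $\lambda$ and $g$ lie in one interval. Lemma 3 with $e=g$ and $s=\lambda$ gives a representable chain. It is a conflict because $g>\lambda$.

Finally, a leg $(k,a)\in\Gamma$ has $1+|\mathcal T_a\cap(\alpha_{ka},\beta_{ka}]|$ feasible intervals. If a canonical point lies in $(\alpha_{ka},\beta_{ka}]$, then so does its whole gap, because $\alpha_{ka}\in E_a$ lies in an earlier cell. □

A catalog without turns yields a minimum set of significant time points on each arc. Once turns are present, meeting every gap is no longer sufficient. In the running example, the points 3 on $a$ and 6 on $b$ meet both gaps but exclude neither of the two conflicts above. Theorem 2 shows that the right endpoints of the gaps always work together.

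A smaller discretization might still give a tight bound for all costs, since a representable conflict need not be profitable. We exclude this under the following condition.

**(S)** *For each commodity $k$, every $o^k$-$d^k$-walk in $\mathcal G^k$ of length at most $\ell^k-r^k$ is a simple path.*

The condition holds if each $\mathcal G^k$ is acyclic, even when the flat-network is not. It also holds if each commodity's slack $\ell^k-r^k-\tau^k_{o^kd^k}$ is less than the length of every cycle in $\mathcal G^k$.

**Lemma 4.** *Assume (S). For every chain there are a variant with one copy of $k_i$ for each position $i$ and a number $Z$ with the following property. A solution of SND-RR or of any R-SND-RR($\mathcal T$) costs at most $Z$ if and only if each copy $i$ follows $p_i$ and, for $1\le i\le m$, copies $i-1$ and $i$ share a dispatch on $a_i$.*

*Proof.* Choose distinct primes $\pi_1,\dots,\pi_m$ and set $u_a=f_a=\prod_{i:\,a_i=a}\pi_i$, where the empty product is 1. By the Chinese remainder theorem, there are positive integer quantities $q_0,\dots,q_m$ such that, modulo each $\pi_i$,
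$$q_{i-1}\equiv-1,\qquad q_i\equiv1,\qquad q_j\equiv0\quad\text{for }j\notin\{i-1,i\}.$$
Let $Z=\sum_i q_i|p_i|$, where $|p_i|$ counts arcs. Copy $i$ has flow cost 0 on the arcs of $p_i$ and $Z+1$ elsewhere.

By (S), each $p_i$ is simple, so a solution of cost at most $Z$ uses exactly these paths. On these paths, the cost equals the total capacity purchased. It is at least $Z$, with equality exactly if the load of every dispatch is divisible by the capacity of its arc. The load of a dispatch on $a_i$ is divisible by $\pi_i$ exactly if the dispatch contains both or neither of the copies $i-1$ and $i$. Each of them traverses $a_i$ once, which proves the claim. □

**Theorem 3.** *Assume (S) and let $\Gamma$ be the full catalog. A discretization is tight for every variant if and only if it is exact. If sets of candidate points $(C_a)_{a\in\mathcal A}$ contain a tight discretization for each variant, then $|C_a|\ge|\mathcal T^*_a|$ for every arc.*

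*Proof.* An exact discretization is tight for every variant by Lemma 1. If a conflict is representable, consider its variant from Lemma 4. The relaxation solution constructed in the proof of Lemma 1 costs at most $Z$. A solution of SND-RR with such a cost would realize the conflict. So the bound is not tight.

For the last claim, we may restrict the candidates to the time horizon. Adding points cannot lower the bound, so all candidates together are tight for every variant. They are therefore exact, and Theorem 2 applies. □

The same numbers answer a primal question. Boland et al. (2019) study the cost of allowing dispatches only at prescribed times. Call a *timetable* $(D_a)_{a\in\mathcal A}$ *lossless* if every variant has an optimal solution that dispatches on each arc $a$ only at times in $D_a$.

**Corollary 1.** *For the full catalog, the last points of the cells form a lossless timetable with $|\mathcal T^*_a|+1$ times on arc $a$. Under (S), every lossless timetable has at least this many times on each arc.*

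*Proof.* Map an optimal solution to the intervals of $\mathcal T^*$ and apply Theorem 1 with $\mathcal T=\mathcal F$. For an interval $[g,g')$ of $\mathcal T^*_a$, the largest $h$ with $\varphi_a(h)\le g$ is the last point $e$ of the corresponding cell. So $\psi([g,g'))=\{e\}$. We obtain a solution of SND-RR that uses only last points and costs no more.

Now take a cell $(\lambda,\mu]$ with last point $e$. The points $e$ and $\mu$ lie in the same interval of $\mathcal T^*_a$. Their chain from Lemma 3 is thus representable in $\mathcal T^*$ and has a realization by Theorem 2. Its variant from Lemma 4 has optimal value at most $Z$. Every optimal solution therefore realizes the chain and dispatches on $a$ within $[e,\mu]$. Hence $D_a$ meets every cell. □

Under (S), the fewest intervals needed to prove optimality for all variants thus equal, arc by arc, the fewest departure times needed to attain it.

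### 4.4 Computing the Canonical Points

The sets $E_a$ and $L_a$ can be exponentially larger than $\mathcal T^*_a$, as they are in Appendix A. Algorithm 1 finds the cells without listing these sets. We call it with $(a,\alpha_{ka})$ for every leg $(k,a)\in\Gamma$.

**Algorithm 1** Cell$(a,t)$ for $t\in E_a$

1. If a stored cell of $a$ contains $t$, return it.
2. Set $B\leftarrow\{\beta_{ka}\mid(k,a)\in\Gamma\}\cup\{\beta_{kb}-\tau_a\mid(k,a,b)\in\Gamma\}$.
3. For each turn $(k,a,b)\in\Gamma$ with $t\le\beta_{kb}-\tau_a$:
   - Let $(\lambda',\mu']\leftarrow\text{Cell}(b,\max\{t,\alpha_{ka}\}+\tau_a)$ and record it as the *successor* for this turn.
   - Add to $B$ those of $\lambda'-\tau_a$ and $\mu'-\tau_a$ that lie in the window of the turn.
4. Store and return $\bigl(\max\{s\in B\mid s<t\},\ \min\{s\in B\mid s\ge t\}\bigr]$, where $\max\emptyset=-\infty$.

**Theorem 4.** *Let $\delta_a$ be the number of legs on $a$ plus the number of turns starting with $a$ in $\Gamma$, and let $N=\sum_a(|\mathcal T^*_a|+1)$. Given the windows, all cells and their first and last points can be computed with*
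$$\mathcal O\Bigl(\log(N+1)\sum_{a\in\mathcal A}\delta_a\,(|\mathcal T^*_a|+1)\Bigr)$$
*arithmetic operations and comparisons. Each value $\varphi_a(h)$ can then be found by binary search.*

*Proof.* By Definition 3, $L_a$ is the union of the values $\beta_{ka}$ and, over all turns $(k,a,b)\in\Gamma$, the sets
$$S=(L_b-\tau_a)\cap[\alpha_{ka},\beta_{kb}-\tau_a].$$
Recursive calls use points of $E_b$ that are strictly later than $t$, so the recursion ends. Assume inductively that they return correct cells. Then $B\subseteq L_a$, and it suffices to show that $B$ contains the neighbors of $t$ in each $S$.

If $t>\beta_{kb}-\tau_a$, the only neighbor is $\max S=\beta_{kb}-\tau_a$. Otherwise, the smallest element of $S$ that is at least $t$ is $\mu'-\tau_a$. If $S$ also has an element below $t$, then $t>\alpha_{ka}$ and the largest such element is $\lambda'-\tau_a$. The returned cell $(\lambda,\mu]$ is thus correct.

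We also see that $\mu\le\mu'-\tau_a$. Right endpoints therefore increase strictly along nested calls. No cell is requested again while it is being computed, so steps 2 to 4 run at most once per cell.

Next, successors depend only on the cell. Let $t<t'$ be points of $E_a$ in one cell. The test in step 3 treats them alike, since $\beta_{kb}-\tau_a\in L_a$. If they pass it and their successors differed, some $s\in L_b$ would satisfy $\max\{t,\alpha_{ka}\}\le s-\tau_a<\max\{t',\alpha_{ka}\}$. Then $s-\tau_a\in L_a$ would separate $t$ from $t'$, which is impossible. By induction over Definition 3, all cells are found.

Now process the cells by increasing right endpoint. The first point of a cell $C$ on arc $b$ is the smallest of the following candidates: each $\alpha_{kb}\in C$ with $(k,b)\in\Gamma$, and each $\max\{e,\alpha_{ka}\}+\tau_a$ where $e$ is the first point of a cell whose successor for $(k,a,b)$ is $C$. Indeed, all candidates lie in $E_b\cap C$, and by Definition 3 each point of $E_b\cap C$ is at least some candidate. Last points are obtained in the same way, using last points and the largest candidate.

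Storing the cells in balanced search trees gives the stated bound. Finally, $h^\uparrow$ lies in the earliest cell whose last point is at least $h$, and this cell determines $\varphi_a(h)$. □

### 4.5 Dynamic Discretization Discovery Algorithm

The full catalog may produce too many points. Algorithm 2 collects only the legs and turns that have occurred in conflicts.

**Algorithm 2** Discretization discovery with a catalog

1. Set $\Gamma\leftarrow\emptyset$.
2. Find an optimal solution of R-SND-RR($\mathcal T^*(\Gamma)$). If it is implementable, return its implementation.
3. Obtain one or more representable conflicts by Lemma 1. Add their pieces and the legs of their turns to $\Gamma$, and go to step 2.

If the dispatches of a solution form a cycle, it suffices to add the turns of that cycle and their legs. The conflict that winds around the cycle need not be written down.

**Corollary 2.** *Algorithm 2 returns an optimal solution after at most as many refinements as there are legs and turns. In each iteration, its discretization has the fewest points on every arc among all discretizations that exclude every conflict assembled from $\Gamma$. On no arc does it have more points than an exact discretization.*

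*Proof.* The discretization is $\Gamma$-exact, so each conflict found has a piece outside $\Gamma$. An implementable optimal relaxation solution yields an optimal solution. The size claims follow from Theorem 2, since exact discretizations are $\Gamma$-exact. □

Time points may move or disappear between iterations, but no conflict collected in step 3 returns. The corollary bounds the number of iterations. It does not bound the size of each relaxation by a polynomial.

## 5 Comparisons and Size Bounds

Throughout this section, we use the full catalog.

### 5.1 Comparison with Too-Long Path Refinement

By the *basic algorithm* we mean Algorithm 3 of Helber (2026) with target gap zero, one optimal relaxation solution per iteration, and no anticipatory refinement. It inserts the earliest dispatch times along minimal too-long paths.

**Proposition 1.** *For each $n\ge1$, there is an instance with three commodities on an acyclic network with $3n+2$ arcs on which the basic algorithm needs more than $2^n$ iterations, with or without significant time points. If the discretization is snapped after each refinement, at most $3n+3$ iterations are needed.*

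The proof is in Appendix A.

### 5.2 Comparison with Node-Based Discretizations

Helber describes node-based discretizations as arc-based ones that are induced by sets $\mathcal T_v$ at the nodes. The approach of Boland et al. (2017) corresponds to $\mathcal T_{(u,v)}=\mathcal T_u$ if we disregard its mandatory points. The approach of Marshall et al. (2021) corresponds to $\mathcal T_{(u,v)}=\mathcal T_u\cup(\mathcal T_v-\tau_{(u,v)})$.

**Theorem 5.** *Under either rule, minimizing $\sum_v|\mathcal T_v|$ subject to exactness is NP-hard. This holds even for acyclic networks with polynomially bounded times in which every commodity has one route of at most two arcs.*

The proof is in Appendix B. On such instances, Theorem 4 solves the arc-based problem in polynomial time. Independent arc discretizations thus also make the best exact discretization easier to find.

### 5.3 Size on Different Topologies

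The star instances of Helber are trees, and his railway networks consist largely of tree-like regions around a few hubs. On trees, the number of canonical points is bounded independently of the time horizon.

**Proposition 2.** *Let the flat-network arise from a tree by directing each edge in one or both ways, and let each $\mathcal G^k$ be a simple path. Fix a node $z$, and let $\operatorname{depth}(v)$ be the number of edges between $v$ and $z$. Then*
$$\sum_{a\in\mathcal A}(|\mathcal T^*_a|+1)\le\sum_{k\in\mathcal K}\bigl(\operatorname{depth}(o^k)+\operatorname{depth}(d^k)\bigr).$$

*Proof.* No turn reverses an edge. By induction over Definition 3, each point of $E_{(u,v)}$ is therefore $r^k$ plus the transit time of the tree path from $o^k$ to $u$, for some commodity whose origin lies on $u$'s side of the edge. So $|E_{(u,v)}|$ is at most the number of such commodities. Symmetrically, $|L_{(u,v)}|$ is at most the number of commodities with destination on $v$'s side.

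Every cell meets both sets. Use the first bound for arcs directed towards $z$ and the second for all other arcs. Commodity $k$ is then counted at most $\operatorname{depth}(o^k)+\operatorname{depth}(d^k)$ times. □

On a star, $2|\mathcal K|$ intervals in total thus suffice for an exact model. Cycles can make the canonical discretization large. Take a directed triangle with unit transit times and three commodities, one for each pair of consecutive arcs, with release time 1 and deadline $H\ge3$. Then $E_a=L_a=[1,H-1]$ on every arc, and every time step needs its own interval.

## 6 Conclusions and Future Work

In the arc-based relaxation, only the canonical time points ever need to be used. They dominate all other choices for every cost structure, and together they form a smallest exact discretization on every arc.

The minimality results concern all variants of an instance, and Lemma 4 may use quantities that exceed a vehicle's capacity. For one fixed instance, a small subset of the canonical points may already be tight, and Theorem 1 does not say which subset. We have also not conducted computational experiments. It remains to be seen how much snapping helps on benchmark instances and how large the catalogs of Algorithm 2 become.

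## A Proof of Proposition 1

Let $M=2^n$. The network consists of a first arc entering $v_0$, then $n$ stages, then a last arc leaving $v_n$. The first and last arc have transit time 1 and fixed cost $M$. Stage $i$ has a direct arc $(v_{i-1},v_i)$ with transit time 2 and a detour of two arcs with transit times $1$ and $1+2^{i-1}$. Arcs in stages have no fixed cost. All quantities are 1 and all capacities are 3.

Commodity $k_1$ crosses the whole network, with release time 1 and slack $2M-1$. It pays flow cost $2^{i-1}$ on the direct arc of stage $i$, and there are no other flow costs. Its routes correspond to the extra transit times $X\in[0,M-1]$ and cost $M-1-X$. We state all times on an arc $a$ as offsets from $\alpha_{k_1a}$. Commodity $k_2$ uses only the first arc and must leave at offset $M$. Commodity $k_3$ uses only the last arc and must leave at offset $M-1$.

Commodity $k_1$ can travel with either of the others but not with both. So the optimal value is $3M$, and there are no significant time points. The only relaxation solutions of lower cost use both consolidations. Let $W_X$ denote the choice of both consolidations and route $X$, which costs $3M-1-X$. Its only too-long path starts at the release of $k_2$, follows $k_1$, and ends at the deadline of $k_3$. Refinement excludes $W_X$ and can add only the offset $M+X$ to the last arc.

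Suppose that the algorithm has so far returned $W_{M-1},\dots,W_{X+1}$. All points on the last arc then exceed $M+X$, so the offsets $M-1$ and $M+X$ share an interval. Sending $k_1$ with $k_2$ and onwards without waiting shows that $W_X$ is still feasible. It is the cheapest remaining choice. The first $M$ iterations therefore all have bounds below $3M$.

To count canonical points, let $x$ be the largest extra transit time before an arc $a$. This is 0 for the first arc, $2^{i-1}-1$ in stage $i$, and $M-1$ for the last arc. The extra transit time from $a$ onwards is at most $M-1-x$. In offsets, we obtain
$$E_a\subseteq[0,x]\cup[M,M+x],\qquad L_a\subseteq[x,M-1]\cup[M+x,\infty).$$
Hence each arc has at most one canonical point.

With snapping, the discretization stays inside $\mathcal T^*$ and keeps its earlier points. By Theorem 1, it still excludes the solution just refined, so it gains a point in every refinement. There are thus at most $3n+2$ refinements. □

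## B Proof of Theorem 5

We reduce from minimum vertex cover (Karp 1972). Take a graph on the vertices $1,\dots,n$ and set $\theta_v=10v$. A *pin* at time $t$ is a commodity that uses a single arc and has window $\{t\}$. An exact discretization must separate any two pins at different times on the same arc.

**The rule $\mathcal T_{(u,v)}=\mathcal T_u$.** Add two nodes $x$ and $y$. For each vertex $v$, add an arc $(v,x)$ with pins at $\theta_v-2$ and $\theta_v$, and an arc $(v,y)$ with pins at $\theta_v-1$ and $\theta_v+1$. Both have transit time 1.

For each edge $\{u,v\}$ with $u<v$, add an arc $(u,v)$ with transit time $\theta_v-\theta_u-1$ and pins at $\theta_u-1$ and $\theta_u+1$. Also add a through commodity with route $(u,v),(v,x)$ and windows $[\theta_u-1,\theta_u+1]$ and $[\theta_v-2,\theta_v]$.

Every chain has at most two arcs. The conflicts with one arc are the pairs of distinct pins. A chain with two arcs is a conflict exactly if it consists of the late pin on $(u,v)$, the through commodity, and the early pin on $(v,x)$.

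Separating the pins requires $\mathcal T_v$ to meet both $\{\theta_v-1,\theta_v\}$ and $\{\theta_v,\theta_v+1\}$. So either $\mathcal T_v=\{\theta_v\}$ or $|\mathcal T_v|\ge2$. If both ends of an edge have a single point, the times $\theta_u$ and $\theta_v-1$ of the through commodity show that its conflict is representable. The vertices with at least two points therefore form a vertex cover.

Conversely, let $C$ be a vertex cover. Set $\mathcal T_v=\{\theta_v-1,\theta_v+1\}$ for $v\in C$, set $\mathcal T_v=\{\theta_v\}$ for the other vertices, and give $x$ and $y$ no points. All pins are separated. Consider the conflict of an edge $\{u,v\}$.

- If $u\in C$, the through commodity arrives at $\theta_v$ or later, while the interval of the early pin ends by $\theta_v-1$.
- If $v\in C$, it arrives at $\theta_v-1$ or later, while that interval ends at $\theta_v-2$.

In both cases the conflict is not representable. The minimum is thus $n$ plus the size of a minimum vertex cover.

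**The rule $\mathcal T_{(u,v)}=\mathcal T_u\cup(\mathcal T_v-\tau_{(u,v)})$.** Use only the arcs $(u,v)$ for the edges with $u<v$. Give each the transit time $\theta_v-\theta_u$ and pins at $\theta_u-1$ and $\theta_u$. The discretization is exact if and only if $\theta_u\in\mathcal T_u$ or $\theta_v\in\mathcal T_v$ for each edge. The minimum is the size of a minimum vertex cover. □
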